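# Consensus Observers Are Minimax $H_\infty$ Optimal over Round-Robin Networks with a Given Polling Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed estimation of a discrete-time linear plant with invertible state matrix, by nodes that poll one neighbour per time slot. The cost combines the estimation errors, with a positive weight, and the disagreement across the polled links. A polling pattern specifies which type of sensor polls which type in each slot, and is shared by networks of arbitrary size. We prove that the best $H_\infty$ level that can be guaranteed on all networks of a pattern is the limit of the levels given by a sequence of local linear matrix inequalities. Linear consensus observers achieve every larger level. The lower bound holds for nonlinear protocols with unlimited memory and messages, designed separately for each network. Without process noise, the first set of inequalities is exact, and observers of the plant's order that exchange only their estimates suffice. With process noise, the observers also estimate a finite window of the disturbance.

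**Keywords:** Distributed estimation, robust observers, consensus, Round-Robin protocol, vector dissipativity, fundamental limits.

## 1. Introduction

In distributed estimation, each node of a network must reconstruct the state of a plant that it observes only in part. The standard architecture is the consensus observer, in which a node corrects its estimate using the estimates of its neighbours [2]. Ugrinovskii [3] introduced an $H_\infty$ measure of the disagreement between such observers and designed them by vector dissipativity, that is, from one dissipation inequality per node. Ugrinovskii and Fridman [1] extended the method to Round-Robin networks, where a node listens to one neighbour at a time. As they point out, their linear matrix inequalities (LMIs) are only sufficient conditions.

Such a design restricts both the observers and the certificate of their performance. The nodes could instead be nonlinear, relay all their measurements, and exploit knowledge of the whole graph. It is not clear what the restrictions cost. Convergence of distributed observers is well understood [4, 5], but $H_\infty$ designs of consensus observers remain suboptimal [6]. Even stabilization with one exchange of estimates per step is treated by sufficient conditions in the recent paper [7]. Exact $H_\infty$ synthesis is available for nested information [8] and for delays on strongly connected graphs [9], but it is global and does not yield consensus observers. In mean-square estimation, exchanging only estimates is known to lose information on graphs with cycles [10].

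The objective of this paper is to prove a converse theorem for the approach of [1, 3]. A local certificate sees only which sensor a node carries and which kinds of node it hears and is heard by. It therefore applies to every network with the same *polling pattern*. We show that, for guarantees of this scope, the consensus architecture and the local certificate lose nothing.

Our main result is that the optimal level over the networks of a pattern is the limit of the levels given by a sequence of local LMIs. Above this limit, one family of linear consensus observers works on every network of the pattern. Below it, for every weight on the initial state, there is a network of the pattern on which no protocol works, even one designed for that network. To our knowledge, no such optimality result was previously available for $H_\infty$ consensus observers.

Our second result concerns plants without process noise. Here a single set of LMIs in $n\times n$ matrix variables is exact, and the observers have order $n$ and explicit gains. If, in addition, the plant is scalar and only the estimation error is penalized, the LMIs give the optimum on each individual network.

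We work in discrete time, add an accuracy term to the cost of [1], and count the disagreement on a link when it is polled. Apart from the scalar case just mentioned, optimality refers to the worst network of the pattern, with no bound on size or in-degree. A particular network can do better, as Section 4 shows.

The closest earlier converse results concern the analysis of given linear systems. Langbort, Chandra and D'Andrea [11] showed that local dissipativity is necessary when the links are uncertain operators, and Jokić and Nakić [12] derived neutral supply rates from additive storage functions. Our gains without process noise resemble those of information-form consensus filters [13]. The related covariance intersection rule is known to be optimal for one conservative fusion of two estimates [14].

Our lower bound combines several known ideas:

- Gaussian disturbances in minimax team problems [15], and Radner's stationarity argument [16];
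- Blackwell's garbling of experiments [17];
- graph covers [18], and the realization of locally consistent rational marginals by finite covers [19].

The new step is to turn a certificate of infeasibility of the local LMIs into one finite network on which every protocol fails.

Section 2 formulates the problem, Section 3 states the results, and Section 4 solves two examples. Section 5 concludes, and the Appendix contains the proofs.

*Notation.* The transpose is denoted by $'$, the Euclidean norm by $|\cdot|$, and the $\ell_2[0,\infty)$ norm by $\|\cdot\|_2$. Also, $|x|_P^2=x'Px$, and $\mathbb E$ is expectation. A strict inequality between quadratic forms is required for all nonzero values of the joint argument.

## 2. The problem formulation

### 2.1. Graph theory

A *Round-Robin network* is a finite directed graph without self-loops, with node set $\mathcal V$, in which each node has an ordered list of distinct in-neighbours. A node with a nonempty list polls its entries cyclically, one per slot. We write $\nu[k]$ for the node polled by $\nu$ in slot $k$.

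A *pattern* consists of types $i=1,\dots,N$ and a period $T$. Type $i$ is either a source, which never polls, or has a $T$-periodic schedule $\sigma_i(k)\in\{1,\dots,N\}$. The value $\sigma_i(k)=i$ is allowed. The graph on the types with edges $(\sigma_i(k),i)$ is assumed to be weakly connected.

A Round-Robin network with typed nodes is a *network of the pattern* if nodes of source type have no in-neighbours and, for every other type $i$ and every $k$,

$$\nu\mapsto\nu[k]\ \text{ is a bijection from the nodes of type } i \text{ onto the nodes of type } \sigma_i(k).$$

All types then have the same number $r$ of nodes, so $|\mathcal V|=Nr$. Every weakly connected Round-Robin network defines a pattern in which each node is its own type, and is the member $r=1$ of that pattern.

Throughout, $j$ stands for $\sigma_i(k)$ in formulas indexed by $(i,k)$. For source types, all terms and variables that refer to the polled node are omitted.

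### 2.2. Distributed estimation with $H_\infty$ consensus

The plant and the measurement of a node $\nu$ of type $i$ are

$$x(k+1)=Ax(k)+Bw(k),\qquad y_\nu(k)=C_ix(k)+D_iw(k)+v_\nu(k). \tag{1}$$

Here $x(0)=x_0\in\mathbf R^n$, $w(k)\in\mathbf R^m$, and $w,v_\nu\in\ell_2$. The case $m=0$ means that there is no process noise. We assume $\det A\ne0$, as is the case for a sampled continuous-time plant. No detectability assumption is made.

The measurement taken and the message polled in slot $k$ become available at time $k+1$. Everything that node $\nu$ can know is therefore contained in its *view*,

$$\mathcal I_\nu(0)=\emptyset,\qquad \mathcal I_\nu(k+1)=\big(\mathcal I_\nu(k),\ \mathcal I_{\nu[k]}(k),\ y_\nu(k)\big). \tag{2}$$

A *protocol* is an arbitrary family of maps $\hat x_\nu(k)=f_{\nu,k}(\mathcal I_\nu(k))$. The maps may be nonlinear or discontinuous and may depend on the entire network. Memory and message size are unrestricted.

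Let $e_\nu=x-\hat x_\nu$. For fixed weights $\alpha>0$ and $\beta\ge0$, put

$$\ell(e_1,e_2)=\alpha|e_1|^2+\beta|e_1-e_2|^2,\qquad J=\frac1{|\mathcal V|}\sum_{k\ge0}\sum_{\nu\in\mathcal V}\ell\big(e_\nu(k),e_{\nu[k]}(k)\big). \tag{3}$$

With the normalization of [1], the performance requirement is

$$J\le\gamma^2\Big(|x_0|_P^2+\|w\|_2^2+\frac1{|\mathcal V|}\sum_{\nu}\|v_\nu\|_2^2\Big)\quad\text{for all }x_0,w,v. \tag{4}$$

**Definition 1.** A level $\gamma>0$ is *attainable* for a pattern if there is a matrix $P>0$ such that every network of the pattern admits a protocol satisfying (4). The infimum of the attainable levels is $\gamma^*\in[0,\infty]$.

The protocol may change from one network to another. Only the guarantee $(\gamma,P)$ is common to all of them.

## 3. The main results

Fix an integer $d\ge0$ and define

$$\omega(k)=\big(w(k-d),\dots,w(k+d-1)\big),\qquad s=(x,\omega),\qquad u(k)=w(k+d).$$

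If $d=0$ or $m=0$, then $\omega$ is absent and $s=x$. System (1) takes the form

$$s^+=\mathcal As+\mathcal Bu,\qquad y_\nu=\mathcal C_is+\mathcal D_iu+v_\nu, \tag{5}$$

where $^+$ denotes the next value. The component $\omega^+$ depends only on $(\omega,u)$. Superscripts $x$ and $\omega$ denote the two parts of a vector partitioned like $s$.

Consider the consensus observers

$$\begin{aligned}\hat s_\nu^+&=\mathcal A\hat s_\nu+L_{i,k}(y_\nu-\mathcal C_i\hat s_\nu)+K_{i,k}(\hat s_{\nu[k]}-\hat s_\nu)+F_{i,k}\hat s_\nu^\omega,\\ \hat x_\nu&=\hat s_\nu^x+G_{i,k}\hat s_\nu^\omega,\qquad \hat s_\nu(0)=0,\end{aligned} \tag{6}$$

with $T$-periodic gains that depend only on the type. These observers are causal, although $s$ contains future values of $w$. If $\varepsilon=s-\hat s_\nu$, then $e_\nu=E_{i,k}(\varepsilon,\omega)$, where

$$E_{i,k}(\varepsilon,\omega)=\varepsilon^x-G_{i,k}(\omega-\varepsilon^\omega).$$

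Let $X_{i,k}(\varepsilon,\omega)$ and $W_{i,k}(\varepsilon,\omega)$ be $T$-periodic quadratic forms, with no sign restriction. Define the storage functions

$$V_{i,k}=X_{i,k}+\sum_{l:\ \sigma_l(k)=i}W_{l,k}. \tag{7}$$

Thus a node keeps the part $X$ of its storage and supplies the parts $W$ to the nodes that poll it. For all $i$ and $k$ we require

$$V_{i,k+1}(0,\omega^+)+\ell\big(E_{i,k}(\varepsilon_1,\omega),E_{j,k}(\varepsilon_2,\omega)\big)<X_{i,k}(\varepsilon_1,\omega)+W_{i,k}(\varepsilon_2,\omega)+\gamma^2|u|^2 \tag{8}$$

in the variables $(\varepsilon_1,\varepsilon_2,\omega,u)$, and

$$V_{i,k+1}(s^+,\omega^+)+\alpha|x|^2<X_{i,k}(s,\omega)+W_{i,k}(s,\omega)+\gamma^2\big(|u|^2+|\mathcal C_is+\mathcal D_iu|^2\big) \tag{9}$$

in the variables $s=(x,\omega)$ and $u$. After a Schur complement in (8), these are $2NT$ LMIs in $(X,W,G,\gamma^2)$, of size $O(n+(d+1)m)$. Let $\gamma_d$ be the infimum of the levels at which they are feasible.

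**Theorem 1.** *Suppose (8) and (9) are feasible. Then there are gains and a matrix $P>0$ such that the observers (6) satisfy (4) on every network of the pattern. In the absence of disturbances, their errors decay exponentially at a rate independent of the network.*

The proof establishes the vector dissipation inequality

$$V_{i,k+1}(\varepsilon_\nu^+,\omega^+)+\ell(e_\nu,e_{\nu[k]})\le X_{i,k}(\varepsilon_\nu,\omega)+W_{i,k}(\varepsilon_{\nu[k]},\omega)+\gamma^2\big(|u|^2+|v_\nu|^2\big). \tag{10}$$

For the converse we use a finite-horizon version of the LMIs. Let $h$ be a positive multiple of $T$, and put $\mathbf w=(w(0),\dots,w(h-1))$ and $\theta=(x_0,\mathbf w)$. For $0\le k<h$, write

$$x(k)=\Phi_k\theta,\qquad C_ix(k)+D_iw(k)=H_{i,k}\theta.$$

Now $\varepsilon=(\varepsilon^x,\varepsilon^w)$ is partitioned like $\theta$. The unknowns are quadratic forms $\bar X_{i,k}(\varepsilon,\mathbf w)$, $\bar W_{i,k}(\varepsilon,\mathbf w)$ and matrices $\bar G_{i,k}$, for $0\le k<h$. Define $\bar V_{i,k}$ as in (7), and set

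$$\bar V_{i,h}=0,\qquad \bar E_{i,k}(\varepsilon,\mathbf w)=\Phi_k\varepsilon-\bar G_{i,k}(\mathbf w-\varepsilon^w).$$

Denote by $\mathcal F(\gamma,\rho,h)$ the system

$$\bar V_{i,k+1}(0,\mathbf w)+\ell\big(\bar E_{i,k}(\varepsilon_1,\mathbf w),\bar E_{j,k}(\varepsilon_2,\mathbf w)\big)<\bar X_{i,k}(\varepsilon_1,\mathbf w)+\bar W_{i,k}(\varepsilon_2,\mathbf w), \tag{11a}$$

$$\bar V_{i,k+1}(\theta,\mathbf w)+\alpha|\Phi_k\theta|^2<\bar X_{i,k}(\theta,\mathbf w)+\bar W_{i,k}(\theta,\mathbf w)+\gamma^2|H_{i,k}\theta|^2, \tag{11b}$$

$$\bar V_{i,0}(0,\mathbf w)<\gamma^2|\mathbf w|^2, \tag{11c}$$

$$\bar V_{i,0}(\theta,\mathbf w)<\gamma^2\big(\rho|x_0|^2+|\mathbf w|^2\big). \tag{11d}$$

The first lemma below is the core of the paper. It passes from arbitrary protocols to local quadratic inequalities.

**Lemma 1.** *If $\gamma$ is attainable and $\gamma_1>\gamma$, then there is $\rho>0$ such that $\mathcal F(\gamma_1,\rho,h)$ is feasible for every multiple $h$ of $T$.*

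**Lemma 2.** *Suppose that, for a fixed $\rho$, $\mathcal F(\gamma_1,\rho,h)$ is feasible for every multiple $h$ of $T$. Then, for each $\gamma>\gamma_1$, the LMIs (8), (9) are feasible for all sufficiently large $d$.*

We can now state the main result.

**Theorem 2.** *For every plant (1) with $\det A\neq0$, every pattern, and all weights $\alpha>0$, $\beta\ge0$,*

$$\gamma^*=\inf_d\gamma_d=\lim_{d\to\infty}\gamma_d. \tag{12}$$

*Hence every level above this limit is achieved, on all networks of the pattern, by one family of observers (6). For every positive level below it and every $P>0$, there is a network of the pattern on which no protocol satisfies (4).*

*Proof.* Theorem 1 gives $\gamma^*\le\gamma_d$ for all $d$. Lemmas 1 and 2 give $\limsup_d\gamma_d\le\gamma$ for every attainable $\gamma$. ∎

Without process noise, the limit is unnecessary.

**Theorem 3.** *Under the assumptions of Theorem 2, let $m=0$. Then $\gamma^*$ is the infimum of the levels for which there are $T$-periodic symmetric $n\times n$ matrices $X_{i,k}$, $W_{i,k}$ satisfying*

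$$\begin{gathered}\begin{bmatrix}X_{i,k}-(\alpha+\beta)I&\beta I\\ \beta I&W_{i,k}-\beta I\end{bmatrix}>0,\\ A'V_{i,k+1}A<S_{i,k}:=X_{i,k}+W_{i,k}-\alpha I+\gamma^2C_i'C_i,\end{gathered} \tag{13}$$

*with $V$ given by (7). For source types, the first inequality reads $X_{i,k}>\alpha I$. Every $\gamma>\gamma^*$ is achieved by the observers of order $n$*

$$\hat x_\nu^+=A\Big[\hat x_\nu+S_{i,k}^{-1}\Big(\gamma^2C_i'(y_\nu-C_i\hat x_\nu)+W_{i,k}(\hat x_{\nu[k]}-\hat x_\nu)\Big)\Big]. \tag{14}$$

*Proof.* For $m=0$, conditions (8), (9) do not depend on $d$ and coincide with (13). Apply Theorem 2. The gains in (14) are computed at the end of Section 6.1. ∎

In one case, all networks of a pattern are equally difficult.

**Corollary 1.** *Let $n=1$, $A\ne0$, $m=0$ and $\beta=0$. On each individual network of the pattern, the infimum of $\gamma$ in (4), over all protocols and all $P>0$, equals the value given by (13).*

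Since every weakly connected Round-Robin network defines a pattern, this solves that scalar problem on an arbitrary such network.

**Remark 1.** The period of the gains is that of the pattern, not the length of the neighbour lists. If $T=1$, the gains are constant however many neighbours a node cycles through. For such patterns the non-switching gains advocated in [1] involve no loss.

**Remark 2.** With process noise, $d=0$ need not be exact. Take $N=T=1$, $\sigma_1\equiv1$, $A=1/2$, $B=1$ and $C_1=D_1=0$. Zero estimates show that $(\gamma^*)^2\le4\alpha$. For $d=0$, (8) forces $V>\alpha+4\beta$ and (9) forces $\gamma^2>V$, which is worse when $4\beta>3\alpha$. We do not claim that the limit in (12) is reached at a finite $d$.

## 4. Examples

**Identical sensors.** Let $m=0$, $N=T=1$ and $\sigma_1\equiv1$. This pattern contains all Round-Robin networks of identical sensors $C$ in which each node polls and is polled once per slot. Conditions (13) reduce to

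$$V>(\alpha+4\beta)I,\qquad A'VA-V+\alpha I<\gamma^2C'C. \tag{15}$$

For necessity, evaluate the first inequality of (13) at vectors $(e,-e)$. For sufficiency, take $W=(V-\alpha I)/2$ and $X=W+\alpha I$. The whole price of consensus is thus the term $4\beta$ in the lower bound on $V$.

For a scalar plant with $|A|\ge1$ and scalar $C\ne0$, this gives

$$(\gamma^*)^2=\frac{\alpha A^2+4\beta(A^2-1)}{C^2}.$$

Small networks can do better. Two nodes that poll each other can both output $A^2\big(y_1(k-2)+y_2(k-2)\big)/(2C)$ for $k\ge2$, and zero before. This achieves $\gamma^2=\alpha A^4/C^2$, which is smaller when $|A|>1$ and $4\beta>\alpha A^2$. By Theorem 3, no such improvement is possible on all networks of the pattern.

**A three-node network.** Consider a network with the same in-degrees as the example in [1]. Node 1 always polls node 2. Node 2 polls node 1 in even slots and node 3 in odd slots. Node 3 is a source and is the only node with a sensor, of scalar gain $C\ne0$. Let $n=1$, $m=0$, $\beta=0$ and $a=A^2\ge1$. Then the optimum over all protocols on this network is

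$$(\gamma^*)^2=\frac{\alpha\,(a+a^3+a^4)}{C^2}. \tag{16}$$

For the upper bound, the non-strict version of (13) holds at this level with

$$\begin{gathered}X_{1,0}=X_{1,1}=X_{2,1}=X_{3,1}=\alpha,\quad X_{2,0}=\alpha(1+a+a^2),\quad X_{3,0}=\alpha(1+a^2+a^3),\\ W_{1,0}=W_{1,1}=\alpha a,\quad W_{2,0}=0,\quad W_{2,1}=\alpha a(1+a)^2.\end{gathered}$$

Scaling by a factor slightly above one and then perturbing gives strict feasibility at every larger level.

For the lower bound, take the 2-periodic weights

$$(z_{1,0},z_{1,1},z_{2,0},z_{2,1},z_{3,0},z_{3,1})=(a^4,a^3,a^2,a^3,1,a).$$

They satisfy $z_{i,k+1}\le a\min(z_{i,k},z_{j,k})$. Multiply the second inequality of (13) by $z_{i,k+1}/a$ and sum over the types and one period. This yields $\alpha\sum z_{i,k}<\gamma^2C^2(1+a)/a$. Since $\sum z_{i,k}=(1+a)(1+a^2+a^3)$, formula (16) follows from Corollary 1.

## 5. Conclusions

For $H_\infty$ guarantees that must hold on all Round-Robin networks of a given pattern, vector dissipativity is necessary as well as sufficient, up to an arbitrarily small loss in the level. Nonlinear processing, unlimited messages and knowledge of the global graph do not improve such a guarantee. Without process noise, observers of the plant's order that exchange their estimates are enough.

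It remains open when the sequence $\gamma_d$ reaches its limit at a finite $d$, and what the optimum is for networks of bounded in-degree.

## 6. Appendix

### 6.1. Proof of Theorem 1

The gains are obtained by the standard elimination argument [20], which we give in full.

Setting $\omega=0$ and $u=0$ in (8) shows that all forms $X(\cdot,0)$ and $W(\cdot,0)$, and hence $V(\cdot,0)$, are positive definite. Fix $(i,k)$ and complete the square:

$$V_{i,k+1}(\varepsilon,\omega)=|\Gamma\varepsilon+\Lambda\omega|^2+R(\omega),\qquad\det\Gamma\ne0,\qquad R(\omega)\le V_{i,k+1}(0,\omega).$$

For $z=(\varepsilon_1,\varepsilon_2,\omega,u,v)$, define

$$\begin{aligned}\Theta(z)={}&X_{i,k}(\varepsilon_1,\omega)+W_{i,k}(\varepsilon_2,\omega)+\gamma^2(|u|^2+|v|^2)\\&-\ell\big(E_{i,k}(\varepsilon_1,\omega),E_{j,k}(\varepsilon_2,\omega)\big)-R(\omega^+),\\ Uz={}&\Gamma(\mathcal A\varepsilon_1+\mathcal Bu)+\Lambda\omega^+,\\ Yz={}&(\mathcal C_i\varepsilon_1+\mathcal D_iu+v,\ \ \varepsilon_1-\varepsilon_2,\ \ \omega-\varepsilon_1^\omega).\end{aligned}$$

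The error equation of (6) is $\varepsilon_1^+=\mathcal A\varepsilon_1+\mathcal Bu-[L\ K\ F]Yz$. By (8), $\Theta$ is positive definite. By (9) with $s=\varepsilon_1$, we have $|Uz|^2<\Theta(z)$ on $\ker Y$.

Let $\Pi$ be the $\Theta$-orthogonal projection onto $\ker Y$. The map $U(I-\Pi)$ vanishes on $\ker Y$, so it equals $\Gamma[L\ K\ F]Y$ for some gains. With these gains,

$$|\Gamma\varepsilon_1^++\Lambda\omega^+|^2=|U\Pi z|^2<\Theta(z)\qquad(z\ne0).$$

This is (10), in strict form.

Let $\mathbf V(k)$ be the average of $V_{i,k}(\varepsilon_\nu(k),\omega(k))$ over the nodes. By (7) and the bijection property, the terms $X$ and $W$ in (10) average to $\mathbf V(k)$. Therefore

$$\mathbf V(k+1)+\frac1{|\mathcal V|}\sum_\nu\ell(e_\nu,e_{\nu[k]})\le\mathbf V(k)+\gamma^2\Big(|w(k+d)|^2+\frac1{|\mathcal V|}\sum_\nu|v_\nu(k)|^2\Big).$$

Extend the signals to negative times by $w(k)=0$, $x(k)=A^kx_0$, $v_\nu(k)=-C_ix(k)$ and $\hat s_\nu(k)=0$. This is consistent with (5) and (6), and gives $\omega(-d)=0$.

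Sum the last inequality from $k=-d$. The value $\mathbf V(-d)$ and the noise terms at negative times are together bounded by $\gamma^2|x_0|_P^2$, for a matrix $P$ independent of the network. Moreover, $\mathbf V(k)\ge-\mathrm{const}\cdot|\omega(k)|^2$, and $\omega(k)\to0$. This proves (4).

If $w=0$ and $v=0$, strictness and periodicity give $\mathbf V(k+1)\le\lambda\mathbf V(k)$, with $\lambda<1$ independent of the network. This proves exponential decay.

Finally, let $m=0$. Then $\ker Y=\{(e,e,-C_ie):e\in\mathbf R^n\}$, and $\Pi z$ corresponds to

$$e=S_{i,k}^{-1}\big[(X_{i,k}-\alpha I)\varepsilon_1+W_{i,k}\varepsilon_2-\gamma^2C_i'v\big].$$

The relation $\varepsilon_1^+=Ae$ is the error equation of (14). ∎

### 6.2. Proof of Lemma 1

Let $\gamma$ be attainable with the matrix $P$. Write $\ell(\zeta)=\zeta'Q\zeta$ for $\zeta=(e_1,e_2)$. If $\beta=0$ or the type is a source, we drop $e_2$ and take $Q=\alpha I$. Thus $Q>0$ in all cases. Let $\chi$ be the largest condition number of these matrices. Choose $M>0$ and $\rho$ such that

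$$\kappa:=1-\frac{\chi}{M+1}>\frac{\gamma^2}{\gamma_1^2},\qquad\rho=NM\lambda_{\max}(P).$$

Suppose that $\mathcal F(\gamma_1,\rho,h)$ is infeasible for some $h$. We construct a network on which (4) fails for every protocol.

**Step 1. Infeasibility yields Gaussian experiments.** Each inequality in (11) states that a symmetric matrix is negative definite. This matrix is convex in the unknowns, in the semidefinite order. The tuples that strictly dominate these matrices for some value of the unknowns form an open convex set, which does not contain zero. Separation gives positive semidefinite multipliers, not all zero, whose trace products with the matrices have a nonnegative sum for all values of the unknowns.

Regard each multiplier as the covariance of a centred Gaussian vector substituted into its inequality. Group these vectors into separate probability spaces, called experiments:

- Experiment $(i,0)$ contains a vector $\hat{\mathbf w}$ for (11c) and an independent vector $\varepsilon_{i,0}$ for (11d).
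- Experiment $(i,k+1)$ contains a vector $(\delta_1,\delta_2,\hat{\mathbf w})$ for (11a) and an independent vector $\varepsilon_{i,k+1}$ for (11b).

In each experiment $(i,k)$, put $\mathbf w=\hat{\mathbf w}+\varepsilon_{i,k}^w$. In experiment $(i,k+1)$, also put

$$\varepsilon_l=\varepsilon_{i,k+1}+\delta_l\quad(l=1,2),\qquad\zeta=\big(\bar E_{i,k}(\varepsilon_1,\mathbf w),\bar E_{j,k}(\varepsilon_2,\mathbf w)\big).$$

Expectations of quadratic forms add over independent centred summands. Hence (11a) and (11b) together contribute

$$\mathbb E\big[\bar V_{i,k+1}(\varepsilon_{i,k+1},\mathbf w)+\ell(\zeta)-\bar X_{i,k}(\varepsilon_1,\mathbf w)-\bar W_{i,k}(\varepsilon_2,\mathbf w)-\gamma_1^2|H_{i,k}\varepsilon_{i,k+1}|^2\big]$$

to the sum, and (11c) and (11d) contribute

$$\mathbb E\big[\bar V_{i,0}(\varepsilon_{i,0},\mathbf w)-\gamma_1^2(\rho|\varepsilon_{i,0}^x|^2+|\mathbf w|^2)\big].$$

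The forms $\bar X$ and $\bar W$ are unrestricted, so their coefficients in the sum must vanish. By (7), this gives equalities of covariances, and hence of Gaussian laws:

$$(\varepsilon_1,\mathbf w)\sim(\varepsilon_{i,k},\mathbf w),\qquad(\varepsilon_2,\mathbf w)\sim(\varepsilon_{j,k},\mathbf w). \tag{17}$$

The left sides refer to experiment $(i,k+1)$, and the right sides to experiments $(i,k)$ and $(j,k)$. By weak connectivity, $\mathbf w$ has the same law in all experiments. Also, $\operatorname{Cov}\varepsilon_{i,k+1}$ is dominated by both $\operatorname{Cov}\varepsilon_{i,k}$ and $\operatorname{Cov}\varepsilon_{j,k}$.

What remains of the sum is

$$\mathcal J(\bar G):=\sum_{i,\,k<h}\mathbb E\,\ell(\zeta)\ \ge\ \gamma_1^2\,\mathcal E\qquad\text{for all }\bar G, \tag{18}$$

where

$$\mathcal E=\rho\sum_i\mathbb E|\varepsilon_{i,0}^x|^2+N\,\mathbb E|\mathbf w|^2+\sum_{i,\,k<h}\mathbb E|H_{i,k}\varepsilon_{i,k+1}|^2 .$$

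We have $\mathcal E>0$. Otherwise $\mathbf w$, all $\hat{\mathbf w}$ and all $\varepsilon_{i,0}$ would vanish. Then (17) would force all the other vectors to vanish, by induction on $k$, and all multipliers would be zero.

**Step 2. Random views.** In each experiment, add an independent centred Gaussian vector $x_0$ with covariance $M\sum_i\operatorname{Cov}\varepsilon_{i,0}^x$. Put

$$\theta=(x_0,\mathbf w),\qquad\hat\theta_{i,k}=\theta-\varepsilon_{i,k},\qquad\hat\theta_l=\theta-\varepsilon_l=\hat\theta_{i,k+1}-\delta_l.$$

We construct views that reveal no more about $\theta$ than $\hat\theta_{i,k}$ does.

Fix $\eta\in(0,1)$. Choose finite-valued measurable functions $\bar\theta$ of $\theta$, and $\bar y_{i,k}$ of $\hat\theta_{i,k+1}$, such that

$$\mathbb E|\bar\theta-\theta|^2\le\eta^2,\qquad\mathbb E|\bar y_{i,k}-H_{i,k}\hat\theta_{i,k+1}|^2\le\eta^2.$$

We define finite-valued views $I_{i,k}$ whose conditional law given $(\theta,\hat\theta_{i,k})$ has the form $p_{i,k}(\cdot\mid\hat\theta_{i,k})$. Start with $I_{i,0}=\emptyset$. In experiment $(i,k+1)$, given all the Gaussian vectors, draw independently

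$$I_1\sim p_{i,k}(\cdot\mid\hat\theta_1),\qquad I_2\sim p_{j,k}(\cdot\mid\hat\theta_2),$$

and set $I_{i,k+1}=(I_1,I_2,\bar y_{i,k})$.

The pair $(\theta,\hat\theta_{i,k+1})$ carries the same information as $(x_0,\varepsilon_{i,k+1},\hat{\mathbf w})$. Given this pair, the law of $(\delta_1,\delta_2)$ therefore depends only on $\hat{\mathbf w}=\hat\theta_{i,k+1}^w$. So $I_{i,k+1}$ has a conditional law of the required form, and the recursion continues. By (17),

$$(\theta,\hat\theta_1,I_1)\sim(\theta,\hat\theta_{i,k},I_{i,k}),\qquad(\theta,\hat\theta_2,I_2)\sim(\theta,\hat\theta_{j,k},I_{j,k}). \tag{19}$$

**Step 3. A bound for arbitrary functions of the views.** We claim that, for every network of the pattern and every protocol,

$$\frac1r\sum_{\nu,\,k<h}\mathbb E\,\ell\big(\Phi_k\theta-f_{\nu,k}(I_1),\ \Phi_k\theta-f_{\nu[k],k}(I_2)\big)\ \ge\ \kappa\gamma_1^2\mathcal E. \tag{20}$$

The term for a node of type $i$ is evaluated in experiment $(i,k+1)$.

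Let $\bar G$ minimize the nonnegative quadratic function $\mathcal J$. For a node $\nu$ of type $i$, put

$$b_{\nu,k}(\hat\theta,I)=\Phi_k\hat\theta+\bar G_{i,k}\hat\theta^w-f_{\nu,k}(I).$$

The pair of errors in (20) equals $\zeta+b$, where $b=\big(b_{\nu,k}(\hat\theta_1,I_1),\,b_{\nu[k],k}(\hat\theta_2,I_2)\big)$. With $\psi=(\psi_1,\psi_2)=Q\zeta$,

$$\ell(\zeta+b)=\ell(\zeta)+2\psi'b+b'Qb.$$

Given $\hat\theta_l$, the view $I_l$ is independent of the Gaussian vectors. We may therefore replace $\psi_l$ in $\mathbb E\psi'b$ by $\mathbb E[\psi_l\mid\hat\theta_l]$. Split this as

$$\mathbb E[\psi_l\mid\hat\theta_l]=\Lambda^{(l)}_{i,k}\hat\theta_l^w+\phi_l,\qquad\text{where }\ \Lambda^{(l)}_{i,k}\hat\theta_l^w=\mathbb E[\psi_l\mid\hat\theta_l^w].$$

*The terms with $\Lambda$ cancel.* Stationarity of $\mathcal J$ with respect to $\bar G_{i,k}$, together with (17), gives

$$\Big(\Lambda^{(1)}_{i,k}+\sum_{l:\ \sigma_l(k)=i}\Lambda^{(2)}_{l,k}\Big)\hat\theta_{i,k}^w=0\quad\text{almost surely}.$$

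In slot $k$, a node $\nu$ of type $i$ occurs in (20) once in the first argument. It occurs in the second argument exactly once for each $l$ with $\sigma_l(k)=i$. By (19), the arguments of $b_{\nu,k}$ have the same law in all these occurrences. Their $\Lambda$ terms thus sum to zero.

*The terms with $\phi$ are small.* Let $\xi=\varepsilon_l^x-\mathbb E[\varepsilon_l^x\mid\hat\theta_l^w]$. The vectors $x_0-\xi$ and $\hat\theta_l^w$ are independent and together carry the same information as $\hat\theta_l$. Hence $\phi_l=\mathbb E[\psi_l\mid x_0-\xi]$. By the covariance ordering in Step 1, $\operatorname{Cov}x_0\ge M\operatorname{Cov}\xi$.

Let $\tilde\psi$ be a scalar component of $\psi_l$, and let $\tilde\phi=q'(x_0-\xi)$ be the corresponding component of $\phi_l$. Since $x_0$ is independent of $(\tilde\psi,\xi)$,

$$\mathbb E\tilde\phi^2=-\mathbb E[\tilde\psi\,q'\xi],\qquad\mathbb E\tilde\phi^2\ge(M+1)\,\mathbb E(q'\xi)^2.$$

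The Cauchy–Schwarz inequality gives $\mathbb E\tilde\phi^2\le\mathbb E\tilde\psi^2/(M+1)$. Consequently, with $\phi=(\phi_1,\phi_2)$,

$$\mathbb E[2\phi'b+b'Qb]\ge-\mathbb E\,\phi'Q^{-1}\phi\ge-\frac{\chi}{M+1}\,\mathbb E\,\ell(\zeta).$$

The left side of (20) is therefore at least $\kappa\mathcal J(\bar G)$, and (18) proves the claim.

**Step 4. A finite network that realizes the views.** Let $c$ range over the finitely many values that $\bar\theta$ takes with positive probability. Let $p^c_{i,k}$ be the law of $I_{i,k}$ given $\bar\theta=c$. By (19), the first two components of $p^c_{i,k+1}$ have marginals $p^c_{i,k}$ and $p^c_{j,k}$.

These marginal conditions, the normalizations, and the vanishing of the zero entries are linear equations with integer coefficients. Their rational solutions are dense in their real solutions. Hence there are rational laws $\tilde p^c_{i,k}$ satisfying the same equations, with

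$$(1-\eta)p^c_{i,k}\le\tilde p^c_{i,k}\le(1+\eta)p^c_{i,k}.$$

Let $\bar n$ be a common denominator of all these laws.

We construct lists $I^c_{i,k}(a)$, $a=1,\dots,\bar n$, with empirical law $\tilde p^c_{i,k}$, together with vectors $y^c_{i,k}(a)$ and permutations $\pi^c_{i,k}$ of $\{1,\dots,\bar n\}$, such that

$$I^c_{i,k+1}(a)=\big(I^c_{i,k}(a),\ I^c_{j,k}(\pi^c_{i,k}a),\ y^c_{i,k}(a)\big). \tag{21}$$

Proceed by induction on $k$. Take any list of triples with empirical law $\tilde p^c_{i,k+1}$. Its first components form the same multiset as $I^c_{i,k}(\cdot)$, so we can order the list to match. Its second components form the same multiset as $I^c_{j,k}(\cdot)$, which provides $\pi^c_{i,k}$.

These permutations depend on $c$, whereas the network must be fixed before the disturbance is chosen. We therefore take as nodes all triples $(i,g,z)$, where $i$ is a type, $g=(g_c)_c$ is a tuple of permutations of $\{1,\dots,\bar n\}$, and $z\in\mathbf Z/(h+1)\mathbf Z$. If $i$ is not a source, the node $(i,g,z)$ has the neighbour list

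$$\big(\sigma_i(k),\ (\pi^c_{i,k}\circ g_c)_c,\ z+k+1\big),\qquad k=0,\dots,h-1.$$

The last coordinate makes these neighbours distinct from each other and from the node itself. The polling maps are bijections, and $T$ divides $h$. So this is a network of the pattern.

Now draw $c$ with the law of $\bar\theta$, and independently draw $a$ uniformly from $\{1,\dots,\bar n\}$. Set $(x_0,\mathbf w)=c$. Choose the measurement noises so that

$$y_{(i,g,z)}(k)=y^c_{i,k}(g_ca),\qquad k<h,$$

and let all disturbances vanish for $k\ge h$. Comparing (2) with (21) shows by induction that

$$\mathcal I_{(i,g,z)}(k)=I^c_{i,k}(g_ca),\qquad k\le h.$$

For each fixed node and each $c$, the index $g_ca$ is uniform. Hence, for every node $\nu$ of type $i$ and every $k<h$, the law of $(c,\mathcal I_\nu(k+1))$ lies pointwise between $1-\eta$ and $1+\eta$ times the law of $(\bar\theta,I_{i,k+1})$.

**Step 5. The contradiction.** By attainability, some protocol on this network satisfies (4). Multiply (4) by $N$ and average over $(c,a)$. The stage cost of node $\nu$ and the value $|v_\nu(k)|^2$ are nonnegative functions of $(c,\mathcal I_\nu(k+1))$, so Step 4 applies to their expectations.

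By Minkowski's inequality, replacing $\theta$ with $\bar\theta$ changes the square root of the left side of (20) by at most

$$\Big(\alpha N\sum_{k<h}\mathbb E|\Phi_k(\theta-\bar\theta)|^2\Big)^{1/2}=O(\eta).$$

Thus $N\,\mathbb EJ\ge\kappa\gamma_1^2\mathcal E-O(\eta)$.

On the other side of (4), the noise $\bar y_{i,k}-H_{i,k}\bar\theta$ differs from $-H_{i,k}\varepsilon_{i,k+1}$ by $O(\eta)$ in root mean square. The Gaussian vector $x_0$ satisfies $N\,\mathbb E|x_0|_P^2\le\rho\sum_i\mathbb E|\varepsilon_{i,0}^x|^2$. The averaged right side is therefore at most $\gamma^2\mathcal E+O(\eta)$.

The constants in $O(\eta)$ depend neither on the network nor on the protocol. Since $\mathcal E>0$ and $\kappa\gamma_1^2>\gamma^2$, a sufficiently small $\eta$ gives a contradiction. ∎

### 6.3. Proof of Lemma 2

We start a copy of a finite-horizon solution at each multiple of $T$ and average the copies. Choose $\lambda>1$ with $\lambda\gamma_1^2<\gamma^2$. Then choose a multiple $h$ of $T$ so large that

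$$\mu:=\gamma_1^2\rho T/h\quad\text{satisfies}\quad\lambda(\alpha-\mu)>\alpha.$$

Take a solution of $\mathcal F(\gamma_1,\rho,h)$, and any $d\ge h$. All congruences below are modulo $T$.

**Averaging.** Since $A$ is invertible, for $0\le k<h$ there is a linear map $R_k$ with

$$R_ks(t)=\big(x(t-k),\ w(t-k),\dots,w(t-k+h-1)\big).$$

Its disturbance part depends only on $\omega$ and is denoted by $R_k^w\omega$. We have

$$\Phi_kR_ks=x,\qquad H_{i,k}R_ks=\mathcal C_is+\mathcal D_iu,\qquad R_{k+1}s^+=R_ks\quad(k<h-1).$$

Define

$$X^0_{i,t}(\varepsilon,\omega)=\frac Th\sum_{k\equiv t}\bar X_{i,k}(R_k\varepsilon,R_k^w\omega),\qquad G_{i,t}=\frac Th\sum_{k\equiv t}\bar G_{i,k}R_k^w,$$

where $0\le k<h$, and define $W^0$ like $X^0$. Then $E_{i,t}(\varepsilon,\omega)$ is the average of the values $\bar E_{i,k}(R_k\varepsilon,R_k^w\omega)$.

Average (11a) and (11b) over $k\equiv t$, using convexity of $\ell$. When $t+1\equiv0$, bound the newly started copy by (11c) and (11d). This gives non-strict versions of (8) and (9) at level $\gamma_1$, except that $\gamma_1^2|u|^2$ is replaced by, respectively,

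$$\Delta_t\quad\text{and}\quad\Delta_t+\mu|x^+|^2,\qquad\text{where }\ \Delta_t=\begin{cases}\gamma_1^2\frac Th|R_0^w\omega^+|^2,&t+1\equiv0,\\0,&\text{otherwise.}\end{cases}$$

**Removing the start-up terms.** Define the $T$-periodic form

$$U_t(\omega(t))=\gamma_1^2\frac Th\sum_{\tau>t,\ \tau\equiv0}\ \ \sum_{\tau\le l<\min(\tau+h,\,t+d)}|w(l)|^2 .$$

The index $t+d$ lies in exactly $h/T$ of the intervals $[\tau,\tau+h)$ with $\tau\equiv0$, and all of them have $\tau>t$. Hence

$$U_{t+1}(\omega^+)+\Delta_t=U_t(\omega)+\gamma_1^2|u|^2.$$

Also, $E_{i,t}(s,\omega)=x$ when $s=(x,\omega)$. It follows that the forms

$$X^0_{i,t}+U_t-\mu|E_{i,t}|^2\qquad\text{and}\qquad W^0_{i,t}$$

satisfy the non-strict versions of (8) and (9) at level $\gamma_1$, with $\alpha-\mu$ in place of $\alpha$.

**Strictness.** Multiply these forms by $\lambda$. They then satisfy the non-strict inequalities with the original weights at level $\gamma$. For some $c_0>0$, the slack is at least $c_0|u|^2$ in (8) and at least $c_0(|x|^2+|u|^2)$ in (9).

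Write $\omega=(\omega_1,\dots,\omega_{2d})$ and add $\eta_1\sum_ll\,|\omega_l|^2$ to every form $X$. This adds $\eta_1(|\omega|^2-2d|u|^2)$ to both slacks. For small $\eta_1>0$, (9) becomes strict, and the slack in (8) dominates a positive definite form in $(\omega,u)$.

Finally, add $\eta_2|\varepsilon|^2$ to every form $X$ and $W$. This makes (8) strict, since $V(0,\omega^+)$ is unchanged. For small $\eta_2>0$, (9) remains strict. ∎

### 6.4. Proof of Corollary 1

The upper bound follows from Theorem 1. For the lower bound, suppose that a protocol on some network of the pattern satisfies (4). Let $\gamma_1>\gamma$ and $\rho=NP$. By Lemma 2, it suffices to show that $\mathcal F(\gamma_1,\rho,h)$ is feasible for all $h$.

If it is not, apply Step 1 of Section 6.2, which uses only infeasibility. The variances $z_{i,k}=\mathbb E\varepsilon_{i,k}^2$ are not all zero. They satisfy $z_{i,k+1}\le\min(z_{i,k},z_{j,k})$ and, by (18),

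$$\alpha\sum_{i,\,k<h}A^{2k}z_{i,k}\ \ge\ \gamma_1^2\Big(\rho\sum_iz_{i,0}+\sum_{i,\,k<h}|H_{i,k}|^2z_{i,k+1}\Big).$$

This inequality is linear in $z$. It therefore also holds with $z$ replaced by the indicator of some nonempty level set $Z=\{(i,k):z_{i,k}>\tau\}$. If $(i,k+1)\in Z$, then $(i,k)\in Z$ and $(j,k)\in Z$. In particular, $Z$ contains a pair $(i,0)$.

Take $x_0=\pm1$. For nodes of type $i$, set $v_\nu(k)=-C_ix(k)$ if $(i,k+1)\in Z$, and $v_\nu(k)=0$ otherwise. If $(i,k)\in Z$, the view of such a node at time $k$ contains only zeros. Its estimate is then the same for both signs, so its squared error averages to at least $A^{2k}$.

Averaging (4) over the two signs and multiplying by $N$ gives

$$\gamma_1^2\Big(NP+\sum_{(i,k+1)\in Z}|H_{i,k}|^2\Big)\le\gamma^2\Big(NP+\sum_{(i,k+1)\in Z}|H_{i,k}|^2\Big),$$

which contradicts $\gamma_1>\gamma$. ∎
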